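# WORST-CASE MSE ESTIMATION OF OVERFITTED MODELS: A TWO-STEP BARRIER AND A THRESHOLD FOR FRESH LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent paper proposes to estimate the mean squared error (MSE) of a deployed regression model in one step, without learning the conditional mean and variance, even when the model is overfitted. We study what this can gain against a worst-case but known learning algorithm. We assume bounded labels and predictions, known input distributions, and label densities that are almost everywhere continuous and otherwise restricted only through two moments.

With no labels beyond the $n$ training labels, no method improves on the best two-step method by more than a factor of two. This holds for every class of mean and variance functions and every covariate shift.

We then add $m$ fresh labels, assuming no shift and a class of means with Rademacher complexity at most $n^{-1/2}$. The worst-case error over such classes is $\Theta(n^{-1/4})$ if $m=O(n^{1/4})$, and $o(n^{-1/4})$ if $m/n^{1/4}\to\infty$. The threshold is the square root of the number of labels that a holdout average needs. The estimator that attains it is nonconstructive.

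## 1 INTRODUCTION

Labels of a deployed model often arrive late, so its error must be estimated from the data on which it was trained. The two-step approach learns the conditional mean and variance of the label and computes the MSE from them. Anonymous (n.d.), cited below as [A], invokes Vapnik's principle against this approach: one number should be easier to estimate than two functions.

For a class of check models with Rademacher complexity $O(n^{-1/2})$, [A, Theorem 7] gives a one-step estimator with a statistical error of order $n^{-1/4}$. That theorem treats the prediction model as fixed and assumes no shift. In that case the average training loss already has error $O(n^{-1/2})$.

The difficult case is the one in [A, Remark 3], where the model is overfitted to the sample and the check model approximates the conditional mean. We therefore put the complexity assumption on a class containing the mean, and let the model be any known function of the sample. Within the setting of Section 2.1, our contributions are the following.

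- **A barrier for every class.** Estimating the MSE of one trained model is, up to a factor of two, as hard as estimating the MSE of all models at once (Theorem 3). The factor is sharp.
- **Optimality of $n^{-1/4}$.** Under the complexity assumption, this rate cannot be improved in the worst case. The lower bound survives $O(n^{1/4})$ fresh labels (Theorem 5).
- **A matching threshold.** Without shift, any larger order of fresh labels gives error $o(n^{-1/4})$ for every such class and every learner (Theorem 6). For example, $n^{1/3}$ labels suffice, although their own average loss has error of order $n^{-1/6}$.

## 2 PRELIMINARY

### 2.1 Problem formulation

Inputs lie in a Borel set $\mathbb X\subseteq\mathbb R^d$ and labels in $[-1,1]$. The training and operational input distributions $\mu_{tr},\mu_{op}$ are known, which idealizes unlimited unlabeled data.

A *label law* is a jointly measurable conditional density $p(y|x)$ that, for each $x$, is continuous at almost every $y$. Its moments are $\theta=(u,s)$, where $u(x)=\mathbb E[y|x]$ and $s(x)=\mathbb E[y^2|x]$. We fix any nonempty set $\Theta$ of such pairs and let $\mathcal P$ contain **all** label laws with moments in $\Theta$.

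Prediction models belong to a nonempty subset $\mathcal F$ of $\mathcal F_{\rm all}$, the set of measurable maps $\mathbb X\to[-1,1]$. With $\sigma^2=s-u^2$,

$$\mathrm{MSE}_\theta(f)=\int\big((u-f)^2+\sigma^2\big)\,d\mu_{op}=\int(s-2uf+f^2)\,d\mu_{op}\in[0,4].$$

**Definition 1 (MSE estimation for a trained model).** Draw $n+m$ i.i.d. samples from $\mu_{tr}(dx)\,p(y|x)\,dy$, and let $D_t$ denote the first $t$ of them. A measurable learner $A$ outputs $A(D_n)\in\mathcal F$. The minimax error is

$$M_{n,m}=\sup_A\ \inf_{\widehat M}\ \sup_{p\in\mathcal P}\Big(\mathbb E\big[\widehat M(D_{n+m})-\mathrm{MSE}_\theta(A(D_n))\big]^2\Big)^{1/2}.\tag{1}$$

The estimator may depend on the learner. We clip its values to $[0,4]$.

A *two-step estimator* outputs a jointly measurable pair $\hat\theta=(\hat u,\hat s)$ with $\hat u^2\le\hat s\le1$, and reports $\mathrm{MSE}_{\hat\theta}(f)$. We charge it for its worst error over all models:

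$$\rho(\theta,\theta')=\sup_{f\in\mathcal F}\big|\mathrm{MSE}_\theta(f)-\mathrm{MSE}_{\theta'}(f)\big|,\qquad T_n=\inf_{\hat\theta}\sup_{p\in\mathcal P}\big(\mathbb E\,\rho(\hat\theta(D_n),\theta)^2\big)^{1/2}.$$

For a finitely supported prior $\pi$ on $\mathcal P$, define $T_n(\pi)$ by averaging the squared error over $p\sim\pi$ instead of taking the supremum. The distance $\rho$ is a seminorm of $\theta-\theta'$. If $\mathcal F=\mathcal F_{\rm all}$, then

$$\rho(\theta,\theta')=\Big|\int(s-s')\,d\mu_{op}\Big|+2\int|u-u'|\,d\mu_{op}.\tag{2}$$

### 2.2 Related works

Three lines of work are relevant.

**Evaluation on training data.** The closest results are those of Gastpar et al. (2023, 2024). They prove constant-error lower bounds in overparameterized classification and characterize estimability under a prior by the posterior variance of the loss. Elder (2016) uses error-correcting codes to build posteriors with large variance in one direction. We borrow from these works the aim of leaving two distant candidates after seeing the data.

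Nissim et al. (2018) treat sequences of adaptive queries, and Luo & Barber (2024) treat black-box tests. Talwar (2026) studies evaluation without a fresh test set or access to the training process. To our knowledge, neither a comparison valid for every regression class nor the threshold for fresh labels appears in this literature.

**Concentration of posteriors.** Bounds on posterior covariances are usually obtained by averaging over the strength of a Gaussian observation (Barbier, 2019; El Alaoui & Montanari, 2021). Our upper bound adapts the integration by parts used in overlap concentration. Since our noise need not be Gaussian, we use exchangeability instead and control the remainder by Rademacher complexity.

**Tools for the lower bound.** We use additive secret sharing over all qualified sets (Ito et al., 1987), the digit-sum partition of Prouhet (1851), and coupling by exponential clocks (see Angel & Spinka, 2019).

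## 3 MAIN RESULTS

We first give a general lower bound, then derive rates, and finally show how fresh labels overcome it.

### 3.1 Lower bounding the MSE estimation error

Both minimax problems reduce to Bayesian ones.

**Lemma 1.** We have $T_n=\sup_\pi T_n(\pi)$, where $\pi$ ranges over finitely supported priors. Likewise, for a fixed learner, the square of the inner minimax value in (1) is the supremum of the Bayes risks over these priors.

The next lemma turns any prior that is hard for two-step estimation into a learner that is hard for all methods.

**Lemma 2.** Let $\pi$ be supported on $p_1,\dots,p_k\in\mathcal P$, and let $\lambda\ge0$. Suppose that $m=0$, or that $p_j\le e^\lambda p_l$ for all $j,l$. Then

$$M_{n,m}\ge\tfrac12\,e^{-\lambda m/2}\,T_{n+m}(\pi).$$

The proof, in the Appendix, alters the fine digits of the labels without changing their conditional mean or variance. These digits carry shares of a secret. From $n$ samples one recovers an unordered pair consisting of the truth and an independent posterior draw. The learner outputs a model whose MSE separates the two, and the estimator cannot tell which is correct.

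**Theorem 3.** For all $\Theta$, $\mathcal F$, $\mu_{tr}$, $\mu_{op}$ as in Section 2.1 and every $n\ge1$,

$$\tfrac12T_n\le M_{n,0}\le T_n.$$

*Proof.* The error of a two-step estimator at any $f$ is at most $\rho(\hat\theta,\theta)$, which gives the upper bound. Lemmas 1 and 2 give the lower bound. ∎

When $\mathcal F=\mathcal F_{\rm all}$, Eq. (2) shows that $M_{n,0}$ is at least the minimax $L^1(\mu_{op})$ error of learning the entire mean function.

**Remark 4.** If $\mathcal F=\mathcal F_{\rm all}$ and both input distributions are nonatomic, the hard learner can be made to interpolate its training data. Changing a model at $n$ points does not change its MSE. The construction does need an adversarial learner and freedom in the shape of the noise. It gives no lower bound for a prescribed noise shape or a prescribed learner.

### 3.2 Theoretical analysis under a complexity bound

Let $\mathcal H=\{u:(u,s)\in\Theta\}$. With independent random signs $\xi_i$, its Rademacher complexity is

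$$\mathfrak R_n(\mathcal H)=\sup_{\text{finite }\mathcal H_0\subseteq\mathcal H}\ \mathbb E\max_{h\in\mathcal H_0}\frac1n\sum_{i=1}^n\xi_ih(x_i).$$

**Assumption R.** We have $\mu_{tr}=\mu_{op}=\mu$, $n\ge2$, $n^{-1/4}\le\varepsilon\le1$, and $\mathfrak R_n(\mathcal H)\le\varepsilon^2$.

The regime of [A] is $\varepsilon\asymp n^{-1/4}$.

**Theorem 5.** Under Assumption R, $M_{n,m}\le11\varepsilon$ for every $m\ge0$. Conversely, for all $n$ and $\varepsilon$ in the stated range, some instance satisfying Assumption R has

$$M_{n,m}\ge\frac{\varepsilon}{40}\,e^{-m\varepsilon/5}\qquad\text{for all }0\le m\le n.$$

In this instance $\mathcal F=\mathcal F_{\rm all}$, the inputs are uniform on $[0,1)$, the variance is a known constant, and $|u|\le\varepsilon$ for all $u\in\mathcal H$.

The proof combines Lemma 2 with Assouad's argument and is given in the Appendix.

### 3.3 A modification: Using a few fresh labels

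The lower bound in Theorem 5 fades at $m\approx1/\varepsilon$, whereas a holdout average needs $m\approx1/\varepsilon^2$ to reach error $\varepsilon$. The smaller number is the true threshold.

**Theorem 6.** Suppose that Assumption R holds and that $Q:=\min\{m\varepsilon,\ n\varepsilon^2\}\ge2$. Then, for a universal constant $C$,

$$M_{n,m}\le C\,\varepsilon\,(\log Q)^{-1/4}.$$

If also $|u|\le\varepsilon$ for all $u\in\mathcal H$, as in the hard instance of Theorem 5, then $M_{n,m}\le C\,\varepsilon\,Q^{-1/8}$.

The proof, in the Appendix, considers the posterior covariance of the clipped error of a pilot estimate of $u$. Its trace can remain of order $\varepsilon^2$. We show that its Hilbert–Schmidt norm is much smaller at some sample size between $n$ and $n+m$, whatever the prior. The learner then has no direction of large uncertainty to choose.

**Corollary 7.** Suppose that there is no shift and $\mathfrak R_n(\mathcal H)\le n^{-1/2}$ for all $n$. Then $M_{n,m_n}=O(n^{-1/4})$ for every sequence $m_n$, and $M_{n,m_n}=o(n^{-1/4})$ if $m_n/n^{1/4}\to\infty$. There is one such instance for which $M_{n,m_n}=\Theta(n^{-1/4})$ whenever $m_n=O(n^{1/4})$.

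The upper bounds are Theorems 5 and 6 with $\varepsilon=n^{-1/4}$. Section 4.1 gives the instance.

## 4 EXAMPLES

In this section the inputs are uniform on $[0,1)$, there is no shift, $s\equiv1/3$, and $\mathcal F=\mathcal F_{\rm all}$. Any mean with $|u|\le1/3$ is realized by the label law

$$p_u(y|x)=\tfrac12\big(1+3u(x)y\big).\tag{3}$$

Let $\mathcal H(B,\alpha)$ consist of the functions that are constant, with value $\pm\alpha$, on each of $B$ equal bins. Cauchy–Schwarz in each bin gives

$$\mathfrak R_n(\mathcal H(B,\alpha))\le\alpha\sqrt{B/n}.\tag{4}$$

### 4.1 One class for all sample sizes

Put $\alpha_B=1/(20\sqrt B)$, and let $\mathcal H$ be the union of $\mathcal H(B,\alpha_B)$ over $B=1,2,4,\dots$.

The Rademacher maximum over the $B$-th class has mean at most $1/(20\sqrt n)$ by (4). Its standard deviation is at most $\alpha_B/\sqrt n$ by fact (F3) in the Appendix. Hence

$$\mathfrak R_n(\mathcal H)\le\frac1{20\sqrt n}\Big(1+\sum_{i\ge0}2^{-i/2}\Big)\le n^{-1/2}.$$

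Choose the power of two $B\in(\sqrt n/2,\sqrt n]$. For $m\le n$ we have $(n+m)\alpha_B^2\le B/50$. Lemma A in the Appendix then gives $M_{n,m}\ge\frac12\alpha_Be^{-4\alpha_Bm}$. Since $\alpha_B\asymp n^{-1/4}$, this completes the proof of Corollary 7.

### 4.2 The factor two is sharp

Let $u_j=\alpha R_j$ for $j\le k$, where $R_1,\dots,R_k$ are independent uniform signs as functions of $x$, and $\alpha<1/3$. All pairwise $\rho$-distances equal $2\alpha$. Reporting the midpoint of the possible MSE values therefore gives $M_{n,0}\le\alpha$.

For any $\hat u$, which we may clip to $[-\alpha,\alpha]$,

$$\frac1k\sum_j\|\hat u-u_j\|_1\ge\frac1k\sum_j\int(u_j-\hat u)R_j\ge\alpha(1-k^{-1/2}).$$

Each density (3) is at least $1-3\alpha$ times the uniform density. Thus $T_n\ge2\alpha(1-3\alpha)^n(1-k^{-1/2})$. Letting $\alpha\to0$ and $k\to\infty$ shows that the constant $1/2$ in Theorem 3 cannot be raised for any $n$.

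## 5 CONCLUSION

When the learner is arbitrary and the noise is constrained only through two moments, one-step MSE estimation from the training labels gains at most a factor of two. For classes of Rademacher complexity $n^{-1/2}$ without shift, the worst-case rate $n^{-1/4}$ can be beaten exactly when the number of fresh labels exceeds order $n^{1/4}$. We have not determined the exact rate above this threshold, and we do not give an efficient estimator.

## REFERENCES

O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.

[A] Anonymous. A one-step MSE estimation of models in production. Manuscript under double-blind review, n.d.

J. Barbier. Overlap matrix concentration in optimal Bayesian inference. arXiv:1904.02808, 2019.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. arXiv:2109.00709, 2021.

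S. Elder. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492, 2016.

K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39:42–47, 1953.

M. Gastpar, I. Nachum, J. Shafer, and T. Weinberger. Fantastic generalization measures are nowhere to be found. arXiv:2309.13658, 2023.

M. Gastpar, I. Nachum, J. Shafer, and T. Weinberger. Which algorithms have tight generalization bounds? arXiv:2410.01969, 2024.

M. Ito, A. Saito, and T. Nishizeki. Secret sharing scheme realizing general access structure. In *IEEE Globecom*, 1987.

Y. Luo and R. F. Barber. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388, 2024.

M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*. MIT Press, second edition, 2018.

K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. The limits of post-selection generalization. arXiv:1806.06100, 2018.

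E. Prouhet. Mémoire sur quelques relations entre les puissances des nombres. *C. R. Acad. Sci. Paris*, 33:225, 1851.

K. Talwar. Toward a theory of evaluability. arXiv:2611.10996, 2026.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

# APPENDIX

## A MISSING PROOFS

We write $\lesssim$ for inequality up to a universal constant. We use the following standard facts, in which $\mathcal G$ is a finite class and $\hat P$ is the empirical law of $t$ samples from $P$.

- **(F1) Symmetrization.** For either fixed sign, $\mathbb E\max_{g\in\mathcal G}\pm(\hat P-P)g\le2\mathfrak R_t(\mathcal G)$ (Mohri et al., 2018, proof of Theorem 3.3).
- **(F2) Contraction.** Composing with $L$-Lipschitz maps, which may depend on the sample point, multiplies $\mathfrak R_t$ by at most $L$ (Mohri et al., 2018, Lemma 5.7).
- **(F3) Bounded differences.** If changing one of $t$ independent arguments changes a function by at most $c$, its variance is at most $tc^2/4$ (Boucheron et al., 2013, Corollary 3.2).

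### A.1 Proof of Lemma 1

*Proof.* We use Fan's (1953) theorem. If $\mathcal K$ is a compact convex subset of a Hausdorff topological vector space, $\Pi$ is convex, and $F$ is convex and lower semicontinuous on $\mathcal K$ and concave on $\Pi$, then $\min_{\mathcal K}\sup_\Pi F=\sup_\Pi\min_{\mathcal K}F$.

Every sample law is dominated by the finite measure $\nu=\mu_{tr}\otimes\mathrm{Leb}$. The $[0,4]$-valued estimators form a closed, bounded, convex subset of $L^2(\nu^{n+m})$. The two-step estimators form such a subset of $L^2(\nu^n\otimes\mu_{op})^2$. Both sets are weakly compact.

Each mean squared risk is convex, and it is norm continuous by dominated convergence. It is therefore weakly lower semicontinuous. Take $\Pi$ to be the finitely supported priors and $F$ the averaged risk. ∎

### A.2 Proof of Lemma 2

*Proof.* Put $N=n+m$ and fix $\eta\in(0,1/N)$. We may assume that $k\ge2$ and that all $\pi_j>0$. Let $P_j=p_j\nu$, with moments $\theta_j$.

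**Step 1: Cells.** Take nested finite Borel partitions of $\mathbb X$ that generate its $\sigma$-field, and the dyadic partitions of $[-1,1)$. At a given level, a *cell* is the product of a part of $\mathbb X$ and an interval.

Let $\bar p_j$ be the $\nu$-average of $p_j$ on each cell, taken to be zero on null cells. Let $q_j(x,y)$ be the essential infimum of $p_j(\cdot|x)$ on the interval containing $y$.

As the level grows, $\bar p_j\to p_j$ in $L^1(\nu)$ by martingale convergence, and $q_j\uparrow p_j$ almost everywhere by the continuity assumption. The largest cell probability tends to zero because $y$ has a density. Fix a level at which, for all $j$ and all cells $c$,

$$\|p_j-\bar p_j\|_{L^1(\nu)}\le\eta,\qquad\|p_j-q_j\|_{L^1(\nu)}\le\eta,\qquad P_j(c)\le\eta.$$

**Step 2: Tags that preserve two moments.** Each cell belongs to the same number $\ell$ of $n$-element sets of cells. Put $L=k^{2\ell}$. For a label $y$, write its relative position within its interval in base $L$. Let $\mathrm{tag}(y)\in\mathbb Z_L$ be the sum of the first three digits.

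Condition a uniform position on its tag. The three digits and the remainder keep their marginal laws and remain pairwise independent. The mean and variance of the position are therefore unchanged.

For a map $\omega$ from cells to $\mathbb Z_L$, define

$$\kappa_\omega(x,y)=L\,\mathbf 1\{\mathrm{tag}(y)=\omega(\text{cell of }(x,y))\},\qquad p_{j,\omega}=(p_j-q_j)_++q_j\kappa_\omega.$$

For every $x$, the function $q_j$ is constant on each interval and at most $p_j$ at almost every $y$. Hence $p_{j,\omega}$ is a label law with moments exactly $\theta_j$, so it belongs to $\mathcal P$. Since $\kappa_\omega$ averages to one on each interval,

$$\|p_{j,\omega}-\bar p_j\kappa_\omega\|_{L^1(\nu)}\le3\eta.\tag{5}$$

Call sampling from $\bar p_j\kappa_\omega$ the *ideal experiment*. In it, a sample falls in cell $c$ with probability $P_j(c)$. The law of its position within $c$ depends only on $c$ and $\omega(c)$.

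**Step 3: The prior and the learner.** Draw $J\sim\pi$ and independent standard exponential variables $E_1,\dots,E_k$. For each $n$-element set $S$ of cells, put

$$w_l(S)=\pi_l\prod_{c\in S}P_l(c),\qquad J'(S)=\arg\min_l\ E_l/w_l(S),$$

with $J'(S)=1$ if all weights vanish.

The *secret* of $S$ is the unordered pair $\{J,J'(S)\}$, encoded injectively in $\mathbb Z_{k^2}$. Give each $c\in S$ one *share* in $\mathbb Z_{k^2}$. The shares are uniform subject to summing to the secret, and are drawn independently for different $S$. Each cell receives $\ell$ shares, and $\omega(c)\in\mathbb Z_L$ encodes their list.

Choose $f_{jl}=f_{lj}\in\mathcal F$ such that

$$\big(\mathrm{MSE}_{\theta_j}(f_{jl})-\mathrm{MSE}_{\theta_l}(f_{jl})\big)^2\ge\rho(\theta_j,\theta_l)^2-\eta.$$

If the training samples occupy $n$ distinct cells, the learner reads their tags and adds the shares of that set. If the sum encodes a pair $\{j,l\}$, it outputs $f_{jl}$. In all other cases it outputs a fixed model.

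**Step 4: What the estimator sees.** Work in the ideal experiment. Fix a sequence $\mathbf c$ of $N$ distinct cells with positive probability, and let $S^+$ be its set of cells.

If $S\not\subseteq S^+$, the data reveal only a proper subset of the shares of $S$. These are independent and uniform whatever the secret. Thus, given $(J,E_1,\dots,E_k,\mathbf c)$, the law of the data depends only on $\mathbf c$ and the secrets of the sets $S\subseteq S^+$.

Let $\mathcal E_{jl}$ be the event that the cell sequence is $\mathbf c$, that $J=j$, and that $J'(S)=l$ for all $S\subseteq S^+$. The data have the same conditional law on $\mathcal E_{jl}$ and on $\mathcal E_{lj}$. On both events the learner outputs $f_{jl}$.

Write $w_j=\pi_j\prod_{i\le N}P_j(c_i)$ and $w=\sum_jw_j$. Suppose that $e^{\lambda m}E_l/w_l<E_i/w_i$ for all $i\ne l$. Deleting $m$ cells changes each ratio of weights by a factor of at most $e^{\lambda m}$, so $J'(S)=l$ for all $S\subseteq S^+$. This exponential race has probability

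$$\frac{e^{-\lambda m}w_l}{e^{-\lambda m}w_l+w-w_l}\ge e^{-\lambda m}\frac{w_l}{w}.$$

The clocks are independent of $(J,\mathbf c)$. Therefore $\Pr(\mathcal E_{jl})\ge e^{-\lambda m}w_jw_l/w$, and this bound is symmetric in $j$ and $l$.

**Step 5: The risk.** The events $\mathcal E_{jl}$ are disjoint, and $(a-v)^2+(a-v')^2\ge(v-v')^2/2$ for all reals. Every estimator thus has ideal mean squared error at least

$$\frac{e^{-\lambda m}}4\sum_{\mathbf c\text{ distinct}}\ \sum_{j,l}\frac{w_jw_l}{w}\,\rho(\theta_j,\theta_l)^2-\eta.$$

Extend the sum to all sequences $\mathbf c$ of positive probability. This adds at most $16N^2\eta$, because $\rho\le4$ and a repeated cell has probability at most $N^2\eta$.

By convexity, the extended sum is at least the $\pi$-risk of the two-step estimator $\sum_l(w_l/w)\theta_l$. It is therefore at least $T_N(\pi)^2$.

By (5), passing from the ideal experiment to the laws $p_{J,\omega}$ changes the risk by at most $48N\eta$. The supremum over $\mathcal P$ is at least the average over $(J,\omega)$. Letting $\eta\to0$ gives $M_{n,m}^2\ge\frac14e^{-\lambda m}T_N(\pi)^2$. ∎

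### A.3 Proof of Theorem 5

We first establish a lemma. Its bound on $T_{n+m}(\pi)$ is Assouad's argument (Tsybakov, 2009).

**Lemma A.** In the setting of Section 4, suppose that $\mathcal H\supseteq\mathcal H(B,\alpha)$, $\alpha\le1/20$, and $(n+m)\alpha^2\le B/30$. Then $M_{n,m}\ge\frac12\alpha e^{-4\alpha m}$.

*Proof.* Let $\pi$ be uniform on the laws (3) with $u\in\mathcal H(B,\alpha)$. Their ratios are at most $(1+3\alpha)/(1-3\alpha)\le e^{8\alpha}$.

If two means differ on one bin, their sample laws have $\chi^2$-divergence at most $12\alpha^2/(B(1-3\alpha))\le15\alpha^2/B$. Their $(n+m)$-fold products then have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

On that bin, the $L^1$ errors of any $\hat u$ against the two means sum to at least $2\alpha/B$. Averaging over $\pi$ and summing over bins gives $\mathbb E\|\hat u-u\|_1\ge\alpha/2$. By (2), $T_{n+m}(\pi)\ge\alpha$. Now apply Lemma 2 with $\lambda=8\alpha$. ∎

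*Proof of Theorem 5.* For the lower bound, take $\mathcal H=\mathcal H(B,\alpha)$ with $\alpha=\varepsilon/20$ and $B=\lfloor n\varepsilon^2\rfloor\ge n\varepsilon^2/2$. Assumption R holds by (4), and $(n+m)\alpha^2\le B/100$. Lemma A gives the claim.

For the upper bound, Lemma 1 lets us fix a learner and a prior on finitely many laws, with means $u_1,\dots,u_k$. Let $J$ be the random index and $u=u_J$. From now on, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$.

The quantity $t\,\mathfrak R_t$ is nondecreasing by Jensen's inequality. The quantity $\mathfrak R_t$ is nonincreasing by averaging over leave-one-out samples. Hence $\mathfrak R_t(\mathcal H)\le3\varepsilon^2$ for all $t\ge n/3$.

Call the first $n_0=\lfloor n/2\rfloor\ge n/3$ samples the *pilot*. Let $\tilde u$ minimize the pilot's squared loss over $\{u_1,\dots,u_k\}$, and put $\Delta=u-\tilde u$. Given $J$,

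$$\|\Delta\|^2\le\Omega:=\max_j\,(P-\hat P)\big[(y-u_j(x))^2-(y-u(x))^2\big].$$

By (F1) and (F2), the conditional mean of $\Omega$ is at most $24\varepsilon^2$. By (F3), its conditional variance is at most $16/n_0\le48\varepsilon^4$. Thus

$$\mathbb E\|\Delta\|^4\le(5\varepsilon)^4.\tag{6}$$

For $f=A(D_n)$ and any estimate $\hat u$, report the clipped value of $n^{-1}\sum_{i\le n}y_i^2-2\langle f,\hat u\rangle+\|f\|^2$. Its root mean squared error is at most

$$n^{-1/2}+2\big(\mathbb E\langle f,u-\hat u\rangle^2\big)^{1/2}.\tag{7}$$

With $\hat u=\tilde u$, this is at most $11\varepsilon$. ∎

### A.4 Proof of Theorem 6

Keep the learner, prior, pilot and notation of A.3. Fix $b\ge\varepsilon$. Let $g^{(j)}$ be $u_j-\tilde u$ clipped to $[-b,b]$, and put $g=g^{(J)}$ and $r=\Delta-g$.

Write $\mathbb E_t$ for conditional expectation given $D_t$, and define

$$g_t=\mathbb E_tg,\qquad C_t(x)=\mathbb E_t\big[g(x)(g-g_t)\big]\in L^2(\mu),\qquad V_t=\mathbb E\int\|C_t(x)\|^2\,d\mu(x).$$

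Thus $V_t$ is the expected squared Hilbert–Schmidt norm of the posterior covariance of $g$.

Below, $\operatorname{avg}$ is the average over $t=n,\dots,n+m-1$, and $(X,Y)$ is sample number $t+1$. Put $a_t=g_{t+1}-g_t$ and $\alpha_t=\mathbb E\|a_t\|^2$. Martingale increments are orthogonal, so

$$\operatorname{avg}\alpha_t\le b^2/m.\tag{8}$$

We will use the following symmetry twice. Given $J$ and the pilot, samples $n_0+1,\dots,t+1$ are i.i.d., and there are at least $n/2$ of them. The posterior given $D_{t+1}$ is invariant under their permutations.

The next lemma bounds how far a sample moves the posterior at its own input.

**Lemma B.** Let $\zeta$ be a Hilbert-valued function of $J$ and the pilot, with norm at most one. Put $G_t(x)=\mathbb E_t[g(x)\zeta]$. Then, in the norm of that Hilbert space,

$$\operatorname{avg}\mathbb E\|G_{t+1}(X)-G_t(X)\|^2\le b^2/m+48\,b\,\varepsilon^2.$$

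*Proof.* Put $\Phi_t=\mathbb E\int\|G_t\|^2d\mu\in[0,b^2]$. The input $X$ is independent of $(J,D_t)$. Hence $G_t(X)$ and $G_{t+1}(X)$ are the conditional expectations of $g(X)\zeta$ given $(D_t,X)$ and given $D_{t+1}$, respectively.

Let $\hat\mu$ be the empirical law of inputs $n_0+1,\dots,t+1$. Pythagoras' identity and symmetry give

$$\mathbb E\|G_{t+1}(X)-G_t(X)\|^2=\mathbb E\|G_{t+1}(X)\|^2-\Phi_t=\Phi_{t+1}-\Phi_t+\mathbb E\int\|G_{t+1}\|^2\,d(\hat\mu-\mu).$$

The function $\|G_{t+1}(\cdot)\|^2$ is a linear combination of the products $g^{(j)}g^{(l)}$, and the absolute values of its coefficients sum to at most one. The last term is therefore at most $\mathbb E\max_{j,l}|(\hat\mu-\mu)(g^{(j)}g^{(l)})|$.

Condition on the pilot. By (F2), the class $\{g^{(j)}\}$ has Rademacher complexity at most $3\varepsilon^2$. It contains zero, because $\tilde u$ is one of the $u_j$.

We have $vv'=\frac14(v+v')^2-\frac14(v-v')^2$, and $z\mapsto z^2/4$ is $b$-Lipschitz on $[-2b,2b]$. The product class thus has complexity at most $12b\varepsilon^2$. It contains zero, so applying (F1) to both signs bounds the expected maximum by $48b\varepsilon^2$. Averaging over $t$ telescopes the terms $\Phi_{t+1}-\Phi_t$. ∎

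*Proof of Theorem 6.* Put $Y'=Y-\tilde u(X)$, so that $|Y'|\le2$. We compare

$$I_t=\mathbb E\big[Y'\langle C_t(X),a_t\rangle\big]\qquad\text{and}\qquad I_t^+=\mathbb E\big[Y'\langle C_{t+1}(X),a_t\rangle\big].$$

**Step 1: $I_t$ equals $V_t$ up to a clipping term.** The factor $Y'C_t(X)$ is determined by $D_{t+1}$, so we may replace $a_t$ by $g-g_t$. Also $\mathbb E[Y'\mid J,D_t,X]=\Delta(X)=g(X)+r(X)$. Therefore

$$I_t=V_t+U_t,\qquad U_t:=\mathbb E\int r(x)\,\langle C_t(x),g-g_t\rangle\,d\mu(x).\tag{9}$$

**Step 2: $I_t^+$ is small by symmetry.** For $i>n_0$, let $W_i=g(x_i)(y_i-u(x_i))$. Given $J$ and the pilot, these variables are i.i.d. and centered, with $|W_i|\le2b$ and variance at most $b^2$.

Let $\Lambda_t=\|g-g_t\|^2\le4b^2$. Then $\mathbb E[W_{t+1}\Lambda_t]=0$. In $\mathbb E[W_{t+1}\Lambda_{t+1}]$, symmetry lets us replace $W_{t+1}$ by the average of $W_{n_0+1},\dots,W_{t+1}$. Hence

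$$\big|\mathbb E[W_{t+1}(\Lambda_t-\Lambda_{t+1})]\big|\le4b^3\sqrt{2/n}.$$

Now $\Lambda_t-\Lambda_{t+1}=\|a_t\|^2+2\langle g-g_{t+1},a_t\rangle$ and $W_{t+1}=g(X)(Y'-\Delta(X))$. Conditioning on $D_{t+1}$ gives

$$\mathbb E\big[W_{t+1}\langle g-g_{t+1},a_t\rangle\big]=I_t^+-\mathbb E\big[g(X)\Delta(X)\langle g-g_{t+1},a_t\rangle\big].$$

By Cauchy–Schwarz and (6), the last expectation has absolute value at most $10b^2\varepsilon\sqrt{\alpha_t}$. Consequently,

$$|I_t^+|\le3b^3/\sqrt n+b\,\alpha_t+10b^2\varepsilon\sqrt{\alpha_t}.\tag{10}$$

**Step 3: $I_t$ and $I_t^+$ are close.** With $H_t(x)=\mathbb E_t[g(x)g]$, we have

$$C_{t+1}(X)-C_t(X)=\big[H_{t+1}(X)-H_t(X)\big]-\big[g_{t+1}(X)-g_t(X)\big]g_{t+1}-g_t(X)\,a_t.$$

Apply Lemma B with $\zeta=g/b$ to the first term, Lemma B with $\zeta=1$ to the second, and (8) to the third. This gives

$$\operatorname{avg}\mathbb E\|C_{t+1}(X)-C_t(X)\|^2\lesssim b^4/m+b^3\varepsilon^2.$$

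Cauchy–Schwarz and (8) then yield $\operatorname{avg}|I_t-I_t^+|\lesssim b^3/m+b^{5/2}\varepsilon/\sqrt m$.

Combining this with (8)–(10), and using $b\ge\varepsilon$, we obtain

$$\operatorname{avg}V_t\lesssim\operatorname{avg}|U_t|+b^3\varepsilon\Big(\frac1{\varepsilon\sqrt n}+\frac1{m\varepsilon}+\frac1{\sqrt m}+\frac1{\sqrt{m\varepsilon}}\Big)\lesssim\operatorname{avg}|U_t|+\frac{b^3\varepsilon}{\sqrt Q}.\tag{11}$$

**Step 4: Choosing the clipping level.** Let $\tau_t^2=\mathbb E_t\|\Delta\|^2$, which does not depend on $b$. Then $\|C_t(x)\|\le b\tau_t$ and $\|g-g_t\|\le\|\Delta\|+\tau_t$. Since $|r|=(|\Delta|-b)_+$, we also have $\int_0^\infty\|r\|_1\,db=\|\Delta\|^2/2$. Hölder's and Jensen's inequalities give

$$\int_0^\infty|U_t|\,\frac{db}b\le\frac12\,\mathbb E\big[\|\Delta\|^2\tau_t(\|\Delta\|+\tau_t)\big]\le\mathbb E\|\Delta\|^4\le625\,\varepsilon^4.$$

Put $K=Q^{1/24}$. Some $b\in[K\varepsilon,K^2\varepsilon]$ then satisfies $\operatorname{avg}|U_t|\le625\varepsilon^4/\log K$. For this $b$, Eq. (11) shows that some deterministic $t\in\{n,\dots,n+m-1\}$ has

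$$V_t\lesssim\varepsilon^4/\log Q+\varepsilon^4Q^{-1/4}\lesssim\varepsilon^4/\log Q.$$

**Step 5: The estimator.** Use $\hat u=\tilde u+g_t$ in (7), so that $u-\hat u=(g-g_t)+r$. The model $f=A(D_n)$ is determined by $D_t$ and satisfies $|f|\le1$. Hence

$$\mathbb E\langle f,g-g_t\rangle^2=\mathbb E\int f(x)\langle C_t(x),f\rangle\,d\mu(x)\le\sqrt{V_t}.$$

Moreover, $|\langle f,r\rangle|\le\|r\|_1\le\|\Delta\|^2/b$. By (6), its root mean square is at most $25\varepsilon/K$. Since $n^{-1/2}\le\varepsilon/\sqrt Q$, the bound (7) is at most

$$\varepsilon/\sqrt Q+2V_t^{1/4}+50\varepsilon/K\lesssim\varepsilon(\log Q)^{-1/4}.$$

If all means satisfy $|u|\le\varepsilon$, take $b=2\varepsilon$ instead. Then $r=0$ and $U_t=0$. By (11), some $t$ has $V_t\lesssim\varepsilon^4/\sqrt Q$, so the error is $\lesssim\varepsilon Q^{-1/8}$.

Both bounds hold for every learner and every finitely supported prior. Lemma 1 completes the proof. ∎
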